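# A PACKING PROOF OF CONSISTENCY FOR MIXED-TYPE CONDITIONAL MUTUAL INFORMATION ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Product-CMI estimates conditional mutual information from four leave-one-out kernel averages. Its main guarantee is consistency for all eight categorical–continuous assignments of the three variables. The existing proof approximates each average uniformly over the sample, using a Taylor expansion and Bernstein's inequality. We give a short proof that needs none of these steps. A volume count shows that adding $\varepsilon$ to every density estimate changes the average logarithm by only $O(\varepsilon)$. After this shift the logarithm is Lipschitz, and a variance bound finishes the argument. The proof assumes no smoothness and remains valid at the boundary of the support, where uniform approximation fails. The same count also handles the differentiable relaxation of the estimator.

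## 1 INTRODUCTION

Conditional independence constraints are often imposed on a learning procedure by penalizing the conditional mutual information (CMI)

$$I(U;V\mid W)=\mathbb E\left[\log\frac{p(U,V\mid W)}{p(U\mid W)\,p(V\mid W)}\right].$$

For data with both categorical and continuous variables, Anonymous (2027), called the *source paper* below, proposes the estimator Product-CMI. Its Theorem 1 states that the estimator is consistent whatever the types of $U$, $V$ and $W$. Its Theorem 2 extends this to a differentiable version.

The difficulty is the singularity of the logarithm at zero: one very small density estimate can dominate the whole average. The source paper addresses this by arguing that all $n$ estimates are accurate simultaneously. That is more than consistency requires, and it is false near a boundary. For uniform data on $[0,1]$, the estimate at the smallest observation tends to $1/2$ rather than $1$.

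We use a deterministic fact instead. An observation with a small estimate has few neighbors, and a bounded region has room for few such observations. This gives the following.

- **An elementary consistency proof.** The main theorem follows from one volume count and one variance bound (Appendices A.1–A.3). The only limit theorems used are dominated convergence, continuity of translation in $L^1$, and the law of large numbers.
- **Fewer hypotheses.** The densities need not be differentiable or even continuous. With at least two continuous dimensions, the logarithm in the bandwidth condition can be dropped.
- **The relaxation from the same inequality.** Integrating one pointwise inequality against a constant handles the hard estimator. Integrating it against a Gaussian gives a deterministic bound on the soft–hard gap.

## 2 RELATED WORK

**Kernel estimation of information measures.** The estimator and the two theorems are due to the source paper. We also reuse, with proof, its observations that the kernel normalizations cancel and that relaxation perturbs each pairwise weight only slightly. Kernel entropy estimates were studied earlier by Joe (1989) and Hall & Morton (1993). For mixed data, Beknazaryan et al. (2018) derive a central limit theorem from the Hall–Morton expansions, using heavy-tailed kernels in at most three dimensions. Moon et al. (2017) obtain bias expansions for compactly supported kernels under smoothness conditions on both the density and the boundary. These finer results do not cover the setting considered here.

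**Isolated observations.** The sensitivity of leave-one-out log-likelihoods to tails is known from Schuster & Gregory (1981) and Hall (1987), and our counterexamples use the same mechanism. Devroye & Györfi (2021) prove consistency without smoothness for the nearest-neighbor entropy estimate, using maximal functions. They also give a counterexample that is uniform on infinitely many intervals.

**Covering arguments.** Our ingredients have classical ancestors. Bounds on integrals of reciprocal ball masses, with and without kernel weights, are standard in distribution-free regression (Devroye & Krzyżak, 1989; Györfi et al., 2002). Sums of nearest-neighbor distances are commonly bounded by packing disjoint balls (Biau & Devroye, 2015). Lemma 1 merges these two devices. Treating kernel bias in $L^1$ to avoid smoothness is also standard (Devroye & Wagner, 1979). Our contribution is to combine these ideas so that they control the untruncated logarithm.

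## 3 THE PRODUCT-CMI ESTIMATORS

### 3.1 Hard Estimator

Each of $U,V,W$ is either categorical or a Euclidean vector. For $S\in\mathcal S=\{UVW,UW,VW,W\}$, let $X_{S,i}$ collect the corresponding coordinates of observation $i$. Let $d_S$ be the dimension of its continuous part, and put $D=d_{UVW}$.

One convention covers all variable types. Let $\operatorname{dist}(z,z')$ be the Euclidean distance between the continuous parts of $z$ and $z'$ if their categorical parts agree, and $\infty$ otherwise. The local masses and the hard estimator are then

$$M^{\mathrm H}_{S,i}=\frac1{n-1}\sum_{j\ne i}e^{-\operatorname{dist}(X_{S,i},X_{S,j})^2/2h^2},\qquad
\widehat I^{\mathrm H}_n=\frac1n\sum_{i=1}^n\log\frac{M^{\mathrm H}_{UVW,i}\,M^{\mathrm H}_{W,i}}{M^{\mathrm H}_{UW,i}\,M^{\mathrm H}_{VW,i}}.\tag{1}$$

No mass is floored. If one vanishes, the estimator may be given any value, since this event has probability tending to zero.

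### 3.2 Soft Estimator

Suppose each categorical value $X_i$, for $X\in\{U,V,W\}$, is represented by a probability vector $p_i^X$. Each summand of $M^{\mathrm H}_{S,i}$ is a Gaussian factor times indicators $\mathbf 1\{X_i=X_j\}$. Substituting $(p_i^X)^\top p_j^X$ for these indicators defines $M^{\mathrm S}_{S,i}$ and $\widehat I_n^{\mathrm S}$. The size of the relaxation is

$$\delta_n=\max_{X\text{ categorical}}\ \max_i\|p_i^X-e_{X_i}\|_1,$$

where $e_{X_i}$ is the one-hot vector of $X_i$ and an empty maximum is zero.

## 4 STATISTICAL GUARANTEES

This section states the assumptions and results. Appendix A contains the proofs.

### 4.1 Assumptions and Average Approximation

Let $g_S$ be the density of $X_{S,1}$ with respect to the product $\lambda$ of counting and Lebesgue measure. With $r=g_{UVW}g_W/(g_{UW}g_{VW})$, we have $I(U;V\mid W)=\mathbb E\log r(U,V,W)$.

**A1 (Sampling).** The $n$ observations are independent copies of $(U,V,W)$.

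**A2 (Categories).** Each categorical variable takes values in a fixed finite set.

**A3 (Positivity on a region).** Each $g_S$ vanishes outside a set $\Omega_S$ with bounded continuous coordinates, and $0<c\le g_S\le C$ on $\Omega_S$. If $d_S=1$, each categorical slice of $\Omega_S$ is a finite union of intervals of positive length.

**A4 (Integrability).** $\log r(U,V,W)$ is integrable. This already follows from A3.

**A5 (Bandwidth).** If $D>0$, then $h=h_n\to0$ and $nh^D/\log n\to\infty$. If $D=0$, the bandwidth plays no role and we set $h=1$.

These are the source paper's assumptions with differentiability removed and its undefined term "fixed region" made precise. We take the region to be bounded and to carry the distribution. On a line it consists of finitely many intervals, and in higher dimensions it may have any measurable shape. Appendix B shows that consistency is false if any one of these three requirements is omitted, even for constant densities.

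Fix $S$ and drop it from the notation, writing $Z_i=X_{S,i}$, $d=d_S$, $g=g_S$ and $\Omega=\Omega_S$. Set

$$K_{ij}=e^{-\operatorname{dist}(Z_i,Z_j)^2/2h^2},\qquad N_i=\sum_{j\ne i}K_{ij},\qquad R_i=\min_{j\ne i}\operatorname{dist}(Z_i,Z_j).$$

With $b=(2\pi h^2)^{d/2}$ and $m=(n-1)b$, the leave-one-out estimate of $g(Z_i)$ is

$$f_i=N_i/m=M^{\mathrm H}_{S,i}/b.$$

The first lemma involves no probability.

**Lemma 1 (Packing).** *Let $0<h\le1$, and let $Z_1,\dots,Z_n$ be any points of $\Omega$ with every $R_i$ finite. If $d\le1$, suppose also that every $R_i\le h$. Then, with $C_1$ depending only on $\Omega$,*

$$\sum_{i=1}^n\log(1+1/N_i)\le C_1/b.$$

It lets us replace uniform approximation by approximation on average.

**Lemma 2 (Average approximation).** *Under A1–A5, for each $S\in\mathcal S$,*

$$\frac1n\sum_{i=1}^n|\log f_i-\log g(Z_i)|\xrightarrow{p}0.$$

### 4.2 Main Results

Summing Lemma 2 over the four marginals gives the main theorem.

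**Theorem 1 (Consistency of the hard estimator).** *Under A1–A5, for each of the eight type assignments of $(U,V,W)$,*

$$\widehat I_n^{\mathrm H}\xrightarrow{p}I(U;V\mid W).$$

*If $D\ge2$, the condition $nh^D/\log n\to\infty$ may be weakened to $nh^D\to\infty$.*

The soft estimator is consistent under A1–A5 as well. The *rate* at which it approaches the hard estimator can fail if the support has a cusp (Example 3). For that assertion alone we use one more condition.

**A6 (No cusps).** There is $c_0>0$ such that $\mathbb P\{\operatorname{dist}((U,V,W),z)\le t\}\ge c_0t^D$ for all $z\in\Omega_{UVW}$ and $0<t\le1$.

Given A3, this holds, for example, when the categorical slices of the support are convex bodies or Lipschitz domains.

**Theorem 2 (Transfer to the soft estimator).**

*(a) Under A1–A5, if $\delta_n\xrightarrow{p}0$, then $\widehat I_n^{\mathrm S}\xrightarrow{p}I(U;V\mid W)$.*

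*(b) If $\delta_n\le1/6$ and every observation $(U_i,V_i,W_i)$ has another within distance $h$, then*

$$|\widehat I_n^{\mathrm S}-\widehat I_n^{\mathrm H}|\le C_2\delta_n,$$

*where $C_2$ depends only on the dimensions and the numbers of categories. In particular, under A1–A6, if $\delta_n=O_p(a_n)$ with $a_n\to0$, then $\widehat I_n^{\mathrm S}-\widehat I_n^{\mathrm H}=O_p(a_n)$.*

## 5 DISCUSSION AND LIMITATIONS

Product-CMI is an average, so its local masses need only be accurate on average. Lemma 1 bounds the contribution of very small masses by volume alone. This is why the proof needs no derivatives, no concentration inequality and no separate treatment of the boundary.

We do not treat the source paper's error expansion for one particular type assignment, its expression (7). That is a separate statement from the two theorems. As in the source paper, the bandwidth is deterministic and the numbers of categories are fixed.

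## REFERENCES

Anonymous. Differentiable estimation of conditional mutual information for mixed-type data. Under review for ICLR, 2027.

A. Beknazaryan, X. Dang, and H. Sang. On mutual information estimation for mixed-pair random variables. arXiv:1812.10741, 2018.

G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

L. Devroye and L. Györfi. On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952, 2021.

L. Devroye and A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, 23:71–82, 1989.

L. Devroye and T. J. Wagner. The $L_1$ convergence of kernel density estimates. *Annals of Statistics*, 7:1136–1139, 1979.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

P. Hall. On Kullback–Leibler loss and density estimation. *Annals of Statistics*, 15:1491–1519, 1987.

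P. Hall and S. C. Morton. On the estimation of entropy. *Annals of the Institute of Statistical Mathematics*, 45:69–88, 1993.

H. Joe. Estimation of entropy and other functionals of a multivariate density. *Annals of the Institute of Statistical Mathematics*, 41:683–697, 1989.

K. R. Moon, K. Sricharan, and A. O. Hero III. Ensemble estimation of mutual information. arXiv:1701.08083, 2017.

E. F. Schuster and G. G. Gregory. On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface*, 1981.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 1

Let $\rho_i=\max(h,R_i)$, and let $B_i$ be the open ball of radius $\rho_i/2$ about $Z_i$. Its measure is $v_d(\rho_i/2)^d$, where $v_d$ is the volume of the unit ball and $v_0=1$.

If $B_i$ meets $B_j$ and $i\neq j$, then $\operatorname{dist}(Z_i,Z_j)<\max(h,R_i,R_j)$. This distance is at least $R_i$ and at least $R_j$, so it is less than $h$. Hence $K_{ij}>e^{-1/2}>1/2$. If a point lies in exactly $k$ of the balls, each of them therefore has $1+2N_i\ge k$. Thus

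$$\sum_{i=1}^n\frac{\mathbf 1_{B_i}(z)}{1+2N_i}\le1\qquad\text{for every }z.\tag{2}$$

The radii are bounded in terms of $\Omega$, so all the balls lie in a set $\Omega'$ of finite measure that depends only on $\Omega$. Integrating (2) over $\Omega'$ gives

$$\sum_{i=1}^n\frac{\rho_i^d}{1+2N_i}\le\frac{2^d\lambda(\Omega')}{v_d}.\tag{3}$$

Since $N_i\log(1+1/N_i)\le1$ and $N_i\ge e^{-\rho_i^2/2h^2}$,

$$(1+2N_i)\log(1+1/N_i)\le2+\log2+\frac{\rho_i^2}{2h^2}\le4\Big(\frac{\rho_i}{h}\Big)^2\le4\Big(\frac{\rho_i}{h}\Big)^d.$$

The last step holds because either $d\ge2$ or $\rho_i=h$. Divide by $1+2N_i$, sum over $i$, and apply (3). The resulting bound is a constant times $h^{-d}$, as required. ∎

### A.2 Proof of Lemma 2

By A5, $h\le 1$ eventually and $m\to\infty$.

*Shifting by $\varepsilon$.* Let $\pi_{\min}$ be the least positive probability of a categorical configuration. If $d\ne1$, the hypothesis of Lemma 1 fails only when some configuration occurs exactly once. This has probability at most $n(1-\pi_{\min})^{n-1}\to0$. If $d=1$ and $h$ is small, every ball of radius $h$ centered in $\Omega$ has probability at least $ch$. The hypothesis then fails with probability at most $n(1-ch)^{n-1}\to0$.

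Fix $\varepsilon>0$. Once $\varepsilon m\ge1$, Bernoulli's inequality gives $1+\varepsilon m/N_i\le(1+1/N_i)^{\varepsilon m}$. By Lemma 1, with probability tending to one,

$$\frac1n\sum_i\log(1+\varepsilon/f_i)\le\frac{\varepsilon m}{n}\cdot\frac{C_1}{b}\le C_1\varepsilon.\tag{4}$$

*Mean and variance.* Given $Z_1=z$, the estimate $f_1$ is the average of $n-1$ independent variables in $[0,1/b]$. Their mean is $g_h(z)=\mathbb E\,g(z+h\xi)\le C$, where $\xi$ is a standard Gaussian shift of the continuous part. The conditional variance of $f_1$ is therefore at most $C/m$, and

$$\mathbb E|f_1-g(Z_1)|\le\sqrt{C/m}+C\|g_h-g\|_1\to0.\tag{5}$$

Here $\|g_h-g\|_1\le\mathbb E\|g(\cdot+h\xi)-g\|_1\to0$ by continuity of translation in $L^1$ and dominated convergence. If $d=0$, then simply $g_h=g$.

*Conclusion.* Passing through $\log(f_i+\varepsilon)$ and $\log(g(Z_i)+\varepsilon)$ gives

$$|\log f_i-\log g(Z_i)|\le\log(1+\varepsilon/f_i)+\frac{|f_i-g(Z_i)|}{\varepsilon}+\frac\varepsilon c.$$

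By (4), (5) and Markov's inequality, the average over $i$ is at most $(C_1+1/c)\varepsilon+o_p(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 1

Because $d_{UVW}+d_W=d_{UW}+d_{VW}$, dividing each mass in (1) by its normalization $b$ leaves the ratio unchanged. Restoring the index $S$, Lemma 2 gives

$$\Big|\widehat I_n^{\mathrm H}-\frac1n\sum_i\log r(U_i,V_i,W_i)\Big|\le\sum_{S\in\mathcal S}\frac1n\sum_i|\log f_{S,i}-\log g_S(X_{S,i})|\xrightarrow{p}0.$$

The law of large numbers now proves consistency.

Apart from $h\to0$, we used A5 only to obtain $m\to\infty$ and $n(1-ch)^{n-1}\to0$. When $D\ge2$, both follow from $nh^D\to\infty$, which forces $h\ge n^{-1/2}$ eventually. ∎

### A.4 Proof of Theorem 2

Fix $S$, write $\delta=\delta_n$, and let $L$ be the number of categorical configurations. Let $y_i$ be the continuous part of $Z_i$, and put

$$G_{ij}=e^{-\|y_i-y_j\|^2/2h^2},\qquad \Gamma_i=\sum_{j\ne i}G_{ij}.$$

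The soft weight of the pair $(i,j)$ is $G_{ij}$ times the probability that labels drawn independently from their probability vectors match in every categorical coordinate. There are at most six draws, and each differs from the observed label with probability at most $\delta/2$. The soft weight is therefore within $3\delta G_{ij}$ of $K_{ij}$. As $K_{ij}\in\{0,G_{ij}\}$, it is also at least $(1-3\delta)K_{ij}$. For $\delta\le1/6$, it follows that

$$\left|\log\frac{M^{\mathrm S}_{S,i}}{M^{\mathrm H}_{S,i}}\right|\le6\delta+\log\Big(1+\frac{3\delta\Gamma_i}{N_i}\Big).\tag{6}$$

Averaging (6) over $i$ and summing over $S$ bounds $|\widehat I_n^{\mathrm S}-\widehat I_n^{\mathrm H}|$.

*(a)* The density of $y_1$ is at most $LC$, so $\mathbb E\,\Gamma_i/m\le LC$. Also,

$$1+\frac{3\delta\Gamma_i}{N_i}\le\Big(1+\frac{\varepsilon}{f_i}\Big)\Big(1+\frac{3\delta\Gamma_i}{\varepsilon m}\Big).$$

By (4) and Markov's inequality, the average of (6) is at most $C_1\varepsilon+o_p(1)$ for every $\varepsilon>0$. Theorem 1 completes the proof of (a).

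*(b)* Dropping coordinates does not increase distances, so $R_i\le h$ for every $i$ and $S$. Thus $\rho_i=h$ and $N_i\ge1/2$, which gives $1+2N_i\le4N_i$.

Fix $j$ and let $w(z)=e^{-\|y-y_j\|^2/4h^2}$, where $y$ is the continuous part of $z$. On $B_i$ we have $\|y-y_j\|^2\le2\|y_i-y_j\|^2+h^2/2$, so $w\ge G_{ij}/2$ there. Integrating (2) against $w$ gives

$$v_d(h/2)^d\sum_i\frac{G_{ij}}{8N_i}\le L(4\pi h^2)^{d/2}.$$

The powers of $h$ cancel, and averaging over $j$ yields

$$\frac1n\sum_i\frac{\Gamma_i}{N_i}\le\frac{8L(16\pi)^{d/2}}{v_d}.$$

With (6) and $\log(1+x)\le x$, this proves the deterministic bound. Under A6, the probability that some observation has no other within distance $h$ is at most $n(1-c_0h^D)^{n-1}\to0$. The rate follows. ∎

## B COUNTEREXAMPLES FOR OTHER READINGS OF THE SUPPORT CONDITION

This appendix is not used in the proofs. It shows that the support requirements in A3 and A6 cannot simply be omitted.

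Let $W$ be constant, let $U$ be a fair bit, and let $V$ be independent of $U$ and uniform on a set $\Omega$ of volume one. All four densities are constant on their supports, and $I(U;V\mid W)=0$. Since $M^{\mathrm H}_{UW,i}\to1/2$ in probability, uniformly in $i$,

$$\widehat I_n^{\mathrm H}=\frac1n\sum_i\log q_i+\log2+o_p(1),\qquad q_i=\frac{M^{\mathrm H}_{UVW,i}}{M^{\mathrm H}_{VW,i}}\le1.$$

Suppose that $T'\subset T\subset\Omega$ have volumes $\alpha/n$ and $\beta/n$, for fixed $\alpha,\beta>0$. Suppose also that $T'$ has diameter at most $\sqrt2\,t$ and lies at distance at least $2t$ from $\Omega\setminus T$. Consider the event that exactly two observations fall in $T$, both lie in $T'$, and their labels differ. Its probability tends to $\alpha^2e^{-\beta}/4>0$. On this event, each of the two satisfies

$$q_i\le\frac{ne^{-2t^2/h^2}}{e^{-t^2/h^2}}=ne^{-t^2/h^2}.\tag{7}$$

Consistency therefore fails whenever $t^2/(nh^2)\to\infty$.

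**Example 1 (An unbounded region).** Let $\Omega=\{(x,y):x>1,\ 0<y<x^{-2}\}$. Within $\Omega$, take $T=\{x>n\}$ and $T'=\{3n<x<4n\}$, with $t=n$. Consistency fails for every $h\to0$. The example also shows that density bounds on a bounded region carrying only part of the distribution are insufficient.

**Example 2 (Infinitely many intervals).** Let $\Omega$ be the union of the disjoint intervals $J_k=[1/k,\,1/k+2^{-k}]$, $k\ge1$. Along $n=2^k$ with $k$ large, take $T'=J_k$, $T=\bigcup_{l\ge k}J_l$ and $t=1/(2k^2)$. The bandwidth $h=n^{-2/3}$ satisfies A5, but $t^2/(nh^2)=n^{1/3}/(4k^4)\to\infty$.

**Example 3 (A cusp).** Let $\Omega=\{(x,y):0<x<1,\ 0<y<4x^3\}$ and $h=n^{-1/3}$, so that A1–A5 hold. Take $t=n^{-1/4}$, $T'=\{x<t\}$ and $T=\{x<3t\}$. Then $t^2/h^2=n^{1/6}$.

Let each $p_i^U$ put mass $1/(2n)$ on the wrong label, so that $\delta_n=1/n$. The soft similarity is then some $\eta\in[1/(2n),1/n]$ for unequal labels and $1-\eta$ for equal labels. Relaxation thus applies the map $x\mapsto\eta+(1-2\eta)x$ to both $q_i$ and $M^{\mathrm H}_{UW,i}$. By (7), on an event whose probability stays bounded away from zero,

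$$\widehat I_n^{\mathrm S}-\widehat I_n^{\mathrm H}\ge\frac{n^{1/6}-\log(2n^2)}{n}-O_p(1/n).$$

Both estimators are consistent here, by Theorems 1 and 2(a), but their difference is not $O_p(\delta_n)$.
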